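# An upper bound theorem for linear inequality systems without strongly redundant constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a real $(m\times n)$-matrix $A$, let $C(A)$ be the cone of right-hand sides $b$ for which each of the inequalities $Ax\le b$ is attained by some non-negative solution. Its extreme directions are characterized by a rank condition, which answers a question of Derks. The largest number $g(m,n)$ of generators that such a cone can need is then determined asymptotically in two ranges. For fixed $n\ge2$ it is $(m!)^{(\lfloor n/2\rfloor-1)/2+o(1)}$. For fixed $m\ge3$ it is $\Theta(n^{c(m)})$, with an explicit exponent $c(m)=m^2/8+O(1)$. Positive matrices attain both bounds. The method also shows that $m$ points in $\mathbb R^d$, with $d$ fixed, have at most $(m!)^{\lfloor(d-1)/2\rfloor+o(1)}$ regular triangulations. This matches a lower bound of Padrol, Philippe and Santos.

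*Keywords:* Linear inequality systems; Strong redundancy; Extreme directions; Upper bound theorem; Regular triangulations

## 1. Introduction

When the right-hand side of a linear program varies, so does the set of its redundant constraints. Following Derks [5], we call $b$ *sharp* if every row of $Ax\le b$ is tight at some point of
$$P(b)=\{x\in\mathbb R^n_+ : Ax\le b\}.$$
The sharp vectors form a polyhedral cone $C(A)$.

Derks observed that a decomposition of $b$ into generators of $C(A)$ produces a tight feasible point for each row. He described three classes of matrices for which the cone has a simple structure. For example, $m$ generators suffice for a positive $(m\times2)$-matrix. He left open the characterization of all extreme directions.

We give such a characterization and use it to find out how large a generating set has to be. Let $g(A)$ be the least size of a generating set of $C(A)$. For non-negative $A$ this is the number of extreme directions. Let $g(m,n)$ be the maximum of $g(A)$ over all real $(m\times n)$-matrices. Our main result is that, for fixed $n\ge2$,
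$$\log g(m,n)=\tfrac12\bigl(\lfloor n/2\rfloor-1\bigr)\,m\log m+O(m\log\log m). \tag{1}$$

Cones of this kind also occur as closed irredundancy domains of polytopes [6], in the theory of coherent lower previsions [10], and as cones of convex functions on finite point sets. For the last of these, the difficulty of describing the extreme rays is noted in [2, Remark 3.6]. Counting facets and applying McMullen's upper bound theorem [8] gives the coefficient $n/2$ in (1), and an exponent of about $m^2/4$ for fixed $m$. The true values turn out to be about half as large. We know of no earlier determination of either.

Section 2 contains the characterization. For the cone of exact games a criterion of the same nature is due to Studený and Kratochvíl [11].

In Section 3 the order of $g(m,n)$ is found for fixed $m$.

Section 4 proves the upper bound in (1). It starts from Clarkson's device of triangulating the polytope defined by a random sample of constraints [3]. The new point is that a short description of the sample also fixes the order in which every other hyperplane sweeps its vertices. Section 5 constructs matrices attaining the bound.

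Section 6 applies the same method to regular triangulations, and Section 7 is a summary.

We use two known results, both for fixed $d$.

**(U)** A polyhedron in $\mathbb R^d$ given by $N$ inequalities has $O(N^{\lfloor d/2\rfloor})$ faces. If it is bounded, the same estimate holds for the number of simplices of a pulling (bottom-vertex) triangulation. Such a triangulation has no new vertices and depends only on the face lattice and an ordering of the vertices [8,3].

**(S)** For $d\ge2$ there are $d$-polytopes with $N$ facets having a planar projection with $\Omega(N^{\lfloor d/2\rfloor})$ vertices (Amenta and Ziegler [1]).

The rows of $A$ are $a_1,\dots,a_m$, and $e^k$ is a unit vector. A set of rows used as a subscript denotes restriction to those rows. Logarithms are natural. Implied constants depend only on the parameter that is held fixed.

## 2. A criterion for extreme directions

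For $b\in C(A)$ let
$$L(b)=\{u : b\pm\varepsilon u\in C(A)\text{ for all small }\varepsilon>0\}.$$
This is the linear span of the smallest face of $C(A)$ containing $b$. In particular, $\Lambda=L(0)$ is the lineality space.

We call $b$ *extreme* if $\dim L(b)=\dim\Lambda+1$, and we regard it as equivalent to $\lambda b+l$ for $\lambda>0$, $l\in\Lambda$. If $\Lambda=\{0\}$, the equivalence classes are the extreme directions. In all cases, one vector from each class together with at most $2m$ vectors of $\Lambda$ generates $C(A)$.

Let $F$ be a non-empty face of $P(b)$. Write $J(F)$ for the set of rows tight on all of $F$, and $K(F)$ for the set of variables that are positive somewhere on $F$. Put
$$W(F)=\operatorname{span}\bigl(\{Ae^k:k\in K(F)\}\cup\{e^j:j\notin J(F)\}\bigr).$$
Then $F\subseteq F'$ implies $W(F)\subseteq W(F')$.

We have $u\in W(F)$ precisely when some $v$ supported on $K(F)$ satisfies $a_jv=u_j$ for all $j\in J(F)$. We call $v$ a *shift* for $u$. If $x$ is relatively interior to $F$ and $\varepsilon$ is small, then $x\pm\varepsilon v$ lies in $P(b\pm\varepsilon u)$, with the same support and the same tight rows as $x$.

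Let $F_i=\{x\in P(b):a_ix=b_i\}$.

**Theorem 1.** *For every real matrix $A$ and every sharp $b$,*
$$L(b)=W(F_1)\cap\dots\cap W(F_m).$$
*In particular, if $C(A)$ contains no line, then $b$ is an extreme direction if and only if this intersection has dimension one.*

**Proof.** If $u$ lies in the intersection, the shifts give a tight point of $P(b\pm\varepsilon u)$ for each row. Hence $u\in L(b)$.

Conversely, let $b\pm u$ be sharp, and let row $i$ be tight at $x^\pm\in P(b\pm u)$. The midpoint of $x^+$ and $x^-$ lies in $F_i$. Therefore both points are supported on $K(F_i)$, and all rows of $J(F_i)$ are tight at both. Thus $(x^+-x^-)/2$ is a shift for $u$. □

As an illustration, take the matrix from [5] with rows $(1,1,2)$, $(2,1,1)$, $(2,3,2)$, $(3,1,3)$, and $b=(1,1,3,2)$. The face $F_3=\{e^2\}$ requires $(u_1,u_2,u_3)$ to be a multiple of $(1,1,3)$. The face $F_4=\{(\frac13,0,\frac13)\}$ requires $u_4=u_1+u_2$. So $b$ is extreme. Only the two redundant rows were needed, and we now show that this is the general situation.

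For a set $T$ of rows put
$$\varphi_i(w)=\max\{a_ix:x\ge0,\ A_Tx\le w\}.$$
This function is concave, and every sharp $c$ satisfies $c_i\le\varphi_i(c_T)$. Suppose that $b_i=\varphi_i(b_T)$ and $u\in L(b)$. Applying the inequality to $c=b\pm\varepsilon u$ and using concavity gives
$$\varphi_i(b_T\pm\varepsilon u_T)=b_i\pm\varepsilon u_i\qquad\text{for small }\varepsilon. \tag{2}$$

**Lemma 2.** *Let $b$ be sharp, let $T$ be a minimal set of rows with $P(b)=\{x\ge0:A_Tx\le b_T\}$, and let $t=|T|$. The map $u\mapsto u_T$ is injective on $L(b)$. Its image is $\bigcap_{i\notin T}W(F_i)_T$ if $t<m$, and $W(P(b))$ if $t=m$.*

**Proof.** Injectivity follows from (2). Write $P=P(b)$. We claim that
$$W(F_j)_T=W(P)_T\qquad(j\in T). \tag{3}$$
We may assume $F_j\ne P$. By minimality, some $y\ge0$ violates row $j$ and no other row of $T$. Let $z$ be relatively interior to $P$. The open segment from $z$ to $y$ contains a point $x\in F_j$. Apart from row $j$, every row of $T$ and every sign constraint that is slack at $z$ is slack at $x$. Hence $K(F_j)=K(P)$, and $J(F_j)$ and $J(P)$ differ within $T$ only by $j$. The vector $x-z$ is supported on $K(P)$ and is annihilated by the rows of $J(P)$, but not by $a_j$. Adding a multiple of it to a shift proves (3).

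For $t=m$ the lemma now follows from Theorem 1. For $t<m$ that theorem gives one inclusion. For the other, let $w\in W(F_i)_T$ for all $i\notin T$. Then $w\in W(P)_T$. By (3) and Theorem 1, the vectors $b_T\pm\varepsilon w$ are sharp for $A_T$.

For $i\notin T$ take $x^i$ relatively interior to $F_i$, and a shift $v^i$ for $w$ in the subsystem. The point $x^i$ maximizes $a_i$ over the subsystem. By complementary slackness, $x^i\pm\varepsilon v^i$ maximizes $a_i$ for the right-hand side $b_T\pm\varepsilon w$. Setting $u_T=w$ and $u_i=a_iv^i$ therefore gives $u\in L(b)$. □

**Corollary 3.** *At most two classes of extreme vectors $b$ give the same pair $(T,L(b)_T)$. If $b$ is extreme and $t<m$, then $L(b)_T$ is the intersection in $\mathbb R^T$ of at most $\min(m-t,t-1)$ of the spaces $W(F_i)_T$, $i\notin T$.*

**Proof.** By injectivity, $L(b)_T=\Lambda_T\oplus\mathbb Rb_T$, and this space is non-zero. Its codimension is thus at most $t-1$, which gives the second assertion.

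If $b'$ gives the same pair, then $b'_T=\lambda b_T+l_T$ with $\lambda\ne0$ and $l\in\Lambda$. Suppose $\lambda>0$. For $i\notin T$ we have $b'_i=\varphi_i(b'_T)$, so the sharp vector $\lambda b+l$ is at most $b'$. Symmetrically, $(b'-l)/\lambda\le b$. Hence $b'=\lambda b+l$. □

## 3. The case of a fixed number of constraints

Define
$$c(m)=\max_{1\le t<m}\ \lfloor t/2\rfloor\min(m-t,\,t-1).$$
Its values for $m=3,\dots,10$ are $1,1,2,4,6,6,9,12$, and $c(m)=m^2/8+O(1)$.

**Theorem 4.** *For fixed $m\ge3$ we have $g(m,n)=\Theta(n^{c(m)})$. This order is attained by positive matrices.*

**Proof.** For the upper bound, fix $T$ and $i\notin T$. By strict complementarity, the sets $J(F_i)\cap T$ and $K(F_i)$ are determined by a face of the dual polyhedron
$$\{y\in\mathbb R^T:y\ge0,\ y^\top A_T\ge a_i\}.$$
This polyhedron does not depend on $b$. By (U) there are $O(n^{\lfloor t/2\rfloor})$ possibilities for $W(F_i)_T$.

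For $t=m$ replace $a_i$ by zero. The dual polyhedron is then a pointed cone with $O(n^{\lfloor(m-1)/2\rfloor})$ faces, and $\lfloor(m-1)/2\rfloor\le c(m)$. Corollary 3 now gives the upper bound.

For the lower bound we overlay subdivisions whose walls run in independent directions, as is done for Minkowski sums in [7]. Let $t$ be the smallest maximizer in the definition of $c(m)$, and put $s=\min(m-t,t-1)$ and $k=\lfloor t/2\rfloor$. Then $t-1\le2s$. Otherwise $k\ge s+1$, and $t-1$ would give a value of at least $(k-1)(s+1)\ge ks$. So the coordinates of $\mathbb R^{t-1}$ can be divided into $s$ groups of size one or two.

By (S) and polarity, some $t$-polytope with $N$ vertices has a planar section with $\Omega(N^k)$ edges. Choose the vertical direction within this plane and take the upper hull. We obtain a function $f$, the concave envelope of $N$ data points over $\mathbb R^{t-1}$, with $\Omega(N^k)$ pieces along the first coordinate axis.

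Add the vertices of a large simplex with very low heights, and perturb the data slightly. This retains the pieces. We may then assume that the regions of linearity triangulate the large simplex, in general position with respect to the coordinate subspaces.

Let $e\in\{1,2\}$ with $e\le t-1$, and let $\mathbb R^e$ be the span of the first $e$ axes. The subdivision induced on $\mathbb R^e$ has $\Omega(N^k)$ cells and $O(1)$ boundary vertices. It therefore has $\Omega(N^k)$ interior vertices, by Euler's formula if $e=2$. At each of them, $\mathbb R^e$ meets the relative interior of a simplex of codimension $e$ transversally.

Let $\Phi_i$ move the coordinates of group $i$ to the front and multiply the others by $\varepsilon$. Put $f_i=f\circ\Phi_i$. For each group choose one such interior vertex, with $e$ the size of the group, and let $\Delta_i$ be its simplex. The conditions $\Phi_i z\in\operatorname{aff}\Delta_i$ are $t-1$ linear equations. At $\varepsilon=0$ their unique solution is the concatenation of the chosen vertices. For small $\varepsilon>0$ they have a unique solution $z$ close to it, with each $\Phi_iz$ relatively interior to $\Delta_i$.

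We obtain $\Omega(N^{ks})$ distinct points $z$, interior to the domains of all $f_i$, with the following property:
$$\text{there is no segment with midpoint }z\text{ on which all }f_i\text{ are affine.} \tag{4}$$

Choose an affine bijection $\psi$ from $\mathbb R^{t-1}$ to $\{w\in\mathbb R^t:\sum w_j=1\}$ that sends the data points of all $f_i$ to positive vectors. Our matrix has a set $T$ of $t$ rows and one further row for each group. Every data point $z'$ of $f_i$ gives a column. It has $\psi(z')$ in the rows $T$, the entry $1+\delta f_i(z')$ in row $i$, and $\frac12$ in the other rows.

For small $\delta>0$ the matrix is positive. Moreover, each affine piece of $1+\delta f_i\circ\psi^{-1}$ extends to a linear form with all coefficients at least $\frac12$, and this form is dual feasible for $\varphi_i$. Convex combinations of the columns of group $i$ attain the resulting bound. Hence
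$$\varphi_i(\psi(z))=1+\delta f_i(z)$$
on the domain of $f_i$, with an optimal solution at which all rows of $T$ are tight.

For $z$ as in (4) put $b_T=\psi(z)$ and $b_i=\varphi_i(b_T)$. Then $b$ is sharp. Given $u\in L(b)$, subtract a multiple of $b$ so that $u_T$ has coordinate sum zero. Now (2) and (4) give $u=0$. So we have $\Omega(N^{ks})$ extreme directions with $s(N+t)$ columns. Take $N=\lfloor n/s\rfloor-t$, and repeat rows and columns to reach the size $m\times n$. □

## 4. An upper bound for a fixed number of variables

From now on $n\ge2$ is fixed, $h=\lfloor n/2\rfloor$, and $m$ is large.

By Corollary 3, an extreme vector is specified by at most $m/2$ faces of $P(b)$. One polyhedron has only $O(m^h)$ faces. The difficulty is that the polyhedron depends on the vector being specified. We shall replace it by an approximation that has only $2^{O(m)}$ possible descriptions.

Let $D$ be a matrix with $n$ columns and at most $2m$ rows $d_j$, among them the $2n$ *box rows* $\pm(e^k)^\top$. A *basis* is a set $B$ of $n$ independent rows, and $x_B(b)=D_B^{-1}b_B$. For a set $R$ of rows containing the box rows, $P_R=\{x:D_Rx\le b_R\}$ is bounded.

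Put $\kappa=(n+1)\log^2m$. We call $R$ a *frame* for $b$ if $|R|\le5m/\log m$ and each vertex of $P_R$ violates at most $\kappa$ rows of $Dx\le b$.

**Lemma 5.** *Every feasible system $Dx\le b$ has a frame.*

**Proof.** Include the box rows, and include each other row independently with probability $1/\log m$. The size condition holds with probability at least $\frac12$. A point $x_B(b)$ violating more than $\kappa$ rows lies in $P_R$ with probability at most $e^{-\kappa/\log m}=m^{-n-1}$. There are only $O(m^n)$ bases. □

The *record* of $(b,R)$ consists of $R$ and the signs of the linear forms
$$b_j-d_jx_B(b)\quad(j\in R),\qquad d_j\bigl(x_B(b)-x_{B'}(b)\bigr)\quad(\text{all }j),$$
for all bases $B,B'\subseteq R$. These forms involve only $b_R$.

The first family determines the face lattice of $P_R$, with the vertices named by bases. After fixing an ordering of all bases, it also determines a pulling triangulation, which has $O(m^h)$ simplices by (U). The second family determines how every row $d_j$, inside or outside $R$, orders the vertices of $P_R$.

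A *sketch of order $k$* consists of

1. a record;
2. a multiset of at most $k$ simplices of its triangulation, whose vertices form a set $V$;
3. for each row $j$ a set $V_j\subseteq V$ such that $v\in V_j$, $v'\in V$ and $d_jv'\ge d_jv$ imply $v'\in V_j$.

We require each vertex to lie in at most $(n+2)\kappa$ of the sets $V_j$.

**Lemma 6.** *For $m/2\le k\le m$, the matrix $D$ has at most $m^{(h-1)k}\,2^{O(m\log\log m)}$ sketches of order $k$.*

**Proof.** A family of $N$ linear forms in $r$ variables has at most $(2N+1)^r$ sign patterns. There are at most $4^m$ sets $R$, and for each of them $N=m^{O(1)}$ and $r\le5m/\log m$. So there are $2^{O(m)}$ records.

The number of multisets is at most
$$\binom{O(m^h)+k}{k}\le m^{(h-1)k}\,2^{O(m)}.$$

Given the record and $V$, each $V_j$ is determined by its size. These are at most $2m$ non-negative integers with sum $O(m\log^2m)$, so there are $2^{O(m\log\log m)}$ possibilities. □

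**Theorem 7.** *For fixed $n\ge2$, every real $(m\times n)$-matrix $A$ satisfies*
$$g(A)\le m^{(h-1)m/2}\,2^{O(m\log\log m)}.$$

**Proof.** Fix $T$, at the cost of a factor $2^m$. By Corollary 3 it suffices to count the spaces $L(b)_T$ with $b$ extreme. Each is an intersection of at most $m/2$ spaces $W(F)_T$. Choose relative interior points $x^1,x^2,\dots$ of the faces involved.

Let $D$ consist of $A_T$, the sign constraints, and box rows. As right-hand sides take $b_T$, zero, and numbers so large that all $x^l$ are interior to the box. We denote the extended right-hand side by $b$ as well. Then $L(b)_T$ is the set of $u_T$ for which the equations
$$d_jv^l=u_j\qquad\text{for all }(j,l)\text{ with }d_jx^l=b_j \tag{5}$$
have a solution $(v^l)$. Here $u_j$ means zero for a sign constraint.

Take a frame $R$. Each $x^l$ is relatively interior to a simplex $\Delta_l$ of the triangulation of $P_R$. These simplices and the sets
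$$V_j=\{v\in V:d_jv>b_j\}$$
form a sketch of order $\lceil m/2\rceil$. The numbering of the points is immaterial, so we may list the simplices in a fixed order.

The set $\{v\in V:d_jv=b_j\}$ is either empty or consists of the maximizers of $d_j$ on $V\setminus V_j$. One further bit for each row determines it.

Suppose $d_jx^l=b_j$. Then either row $j$ is tight at all vertices of $\Delta_l$, or $\Delta_l$ has a vertex in $V_j$. The pairs $(j,l)$ of the first kind are now known, and all of them occur in (5). Those of the second kind belong to a known list of $O(m\log^2m)$ pairs.

System (5) has $O(m)$ unknowns. Its equations of the second kind can therefore be replaced by an independent subset of size $O(m)$. There are $2^{O(m\log\log m)}$ such subsets of the list. The sketch, the bits and this subset determine $L(b)_T$, and Lemma 6 completes the proof. □

## 5. Matrices attaining the bound

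It is convenient to drop the sign constraints. Let $\tilde C(D)$ be the cone of all $b$ for which each row is tight somewhere on $\{x:Dx\le b\}$. Define $L(b)$ for this cone as before. It contains $b$ and the column space $\operatorname{im}D$. We call $b$ *rigid* if $b\notin\operatorname{im}D$ and $L(b)=\mathbb Rb+\operatorname{im}D$.

Suppose all rows of $D$ are positive on some vector. In a basis of $\mathbb R^n$ close to that vector, $D$ becomes a positive matrix $A$. Finitely many tight points can always be translated into the positive orthant, so
$$\tilde C(D)=C(A)+\operatorname{im}D. \tag{6}$$
Thus $\tilde C(D)$ has a generating set of size $g(A)+2n$.

Let $n\ge4$ and $N=\lceil m/\log m\rceil$. For $z\in\mathbb R^{n-2}$ write $\bar z=(z_1,z_2)$. By (S) there is a polytope $\{z:c_jz\le1,\ 1\le j\le N\}$ whose projection on the $\bar z$-plane has $M=\Omega(N^{h-1})$ vertices in the open positive quadrant. The gauge of this projection is
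$$\gamma(y)=\min\{\max_jc_jz:\bar z=y\}.$$

Let $\{y\in\mathbb R^2:c'_jy\le1,\ 1\le j\le N+3\}$ be the polygon inscribed in the unit circle with vertices in the directions $(1,\pm1)$ and $(-1,i)$, $0\le i\le N$. Put $w=(1,0)$. In the variables $x=(p,q,z)\in\mathbb R^n$ consider the polyhedron $P^0$ given by
$$\text{(I)}\quad p+c_jz\le0,\qquad\qquad\text{(II)}\quad q+c'_j(\bar z-w)\le0.$$

At $x'=(0,-1,0)$ all rows (I) and two rows (II) are tight. Let $x''$ have $\bar z=w$, $q=0$ and $p$ very negative, so that exactly the rows (II) are tight there. We add two redundant constraints: the sum of those tight at $x'$, and the sum of those tight at $x''$. The resulting system $D^0x\le b^0$ has $2N+5$ rows and rank $n$.

**Lemma 8.** *The vector $b^0$ is rigid.*

**Proof.** If all rows (I) are tight at a point, then $z=0$. If all rows (II) are tight, then $\bar z=w$. Hence $b^0\notin\operatorname{im}D^0$.

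Let $u\in L(b^0)$. Wherever a sum row is tight on $P^0$, so are its summands. The midpoint argument of Theorem 1 shows that $u$ agrees with an element of $\operatorname{im}D^0$ on the rows tight at $x'$, and with another one on the rows tight at $x''$.

After subtracting the first element, $u$ vanishes on the rows tight at $x'$. On those tight at $x''$ it equals some $D^0v$, and only the coordinates $q,z_1,z_2$ of $v$ matter. The two rows (II) tight at $x'$ impose two independent equations on these three coordinates. So $L(b^0)/\operatorname{im}D^0$ has dimension at most one. □

**Theorem 9.** *Formula (1) holds for every fixed $n\ge2$. It remains true if the maximum is taken over positive matrices only.*

**Proof.** By Theorem 7 only the lower bound remains, and we may assume $n\ge4$. We add $k=\lfloor(m-2N-5)/2\rfloor$ pairs of rows to $D^0$. Each pair will offer about $m^{h-1}$ choices, independently of the others.

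For $1\le i\le N$ the function
$$f_i(\tau)=-\gamma\bigl(\tau,i(1-\tau)\bigr)$$
is concave and has $M$ breakpoints in $(0,1)$.

Let $\sigma_i(x)$ be the mean of the left-hand sides of the two rows (II) belonging to the vertex in direction $(-1,i)$. The difference of these left-hand sides is a non-zero multiple of $z_2-i(1-z_1)$. Hence $\sigma_i(x)\le-\rho_i|z_2-i(1-z_1)|$ on $P^0$, for some $\rho_i>0$. If $\lambda$ is a Lipschitz constant of $\gamma$ and $\mu>0$, then on $P^0$
$$p+\mu\sigma_i(x)\le f_i(z_1)-(\mu\rho_i-\lambda)\,|z_2-i(1-z_1)|. \tag{7}$$
For every $z_1\in[0,1]$, some point of $P^0$ with $z_2=i(1-z_1)$ attains the value $f_i(z_1)$.

Choose $k$ pairs $(i,I)$, at most $\lceil k/N\rceil$ for each $i$, where $I\subset(0,1)$ is a closed interval with $2r+2$ breakpoints of $f_i$ in its interior. Intervals with the same $i$ are taken disjoint. This is possible with $r=\Omega(M/\log m)$.

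For each pair let $\chi$ be the affine function agreeing with $f_i$ at the ends of $I$, and put
$$\alpha(x)=p+\mu\sigma_i(x)-\chi(z_1).$$
We call $\{x\in P^0:\alpha(x)\ge0\}$ the *cap* of the pair. For large $\mu$, (7) shows that its points satisfy $z_1\in I$, and that $|z_2-i(1-z_1)|$ tends to zero uniformly on it as $\mu\to\infty$. We fix $\mu$ so large that the $k$ caps are disjoint. They contain neither $x'$ nor $x''$.

The function $f=f_i-\chi$ has at least $r$ breakpoints inside $I$ strictly on one side of its set of maximizers. Assume this is the left side; the other case is symmetric. Let $\delta>0$ be smaller than all positive slopes of $f$, and put
$$\beta(x)=\alpha(x)-\delta z_1,\qquad \varphi(\theta)=\max\{\beta(x):x\in P^0,\ \alpha(x)\le\theta\}.$$

For $0<\theta<\max f$, let $\tau(\theta)$ be the smaller solution of $f(\tau)=\theta$. By (7) and the choice of $\delta$, the maximum is attained at a point with $\alpha=\theta$ and $z_1=\tau(\theta)$. So $\varphi(\theta)=\theta-\delta\tau(\theta)$. The concave function $\varphi$ thus has a kink at each of the $r$ values taken by $f$ at our breakpoints.

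For every pair choose one of these values $\theta$, and add the constraints
$$\alpha(x)\le\theta,\qquad\beta(x)\le\varphi(\theta).$$
This gives $r^k$ right-hand sides $b$ for a single matrix $D$ with at most $m$ rows.

Each such $b$ lies in $\tilde C(D)$. Indeed, the $\beta$-constraints are redundant. Both constraints of a pair are tight at a point of its cap, and that point lies outside all other caps. Every old row is tight at $x'$ or $x''$.

Each such $b$ is also rigid. Let $u\in L(b)$. Its restriction to the old rows lies in $L(b^0)$. By Lemma 8 we may subtract an element of $\mathbb Rb+\operatorname{im}D$ so that this restriction is zero. For each pair we then have
$$\varphi(\theta)\pm\varepsilon u_\beta\le\varphi(\theta\pm\varepsilon u_\alpha).$$
The kink at $\theta$ forces $u_\alpha=0$, and then $u_\beta=0$.

The $r^k$ spaces $L(b)$ are distinct. For if $b'=\nu b+Dv$, the old rows give $\nu=1$ and $v=0$. When $b$ is written as a positive combination of generators, all of them lie in $L(b)$. At least one lies outside $\operatorname{im}D$, and it determines $L(b)$. So every generating set of $\tilde C(D)$ has at least $r^k$ elements.

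All rows of $D$ are positive on $(p,q,z)=(1,1,0)$. By (6), after repeating a row if necessary, we obtain a positive $(m\times n)$-matrix with $g(A)\ge r^k-2n$. Finally,
$$\log r\ge(h-1)\log m-O(\log\log m),\qquad k=m/2-O(m/\log m).$$
This proves the lower bound. □

If $D$ has rows $(1,y_j^\top)$ with $y_j\in\mathbb R^d$, then $\tilde C(D)$ is the cone of restrictions of convex functions to the points $y_j$. The matrix just constructed has this form after scaling rows and changing coordinates. Together with (6) and Theorem 7 this gives

**Corollary 10.** *For fixed $d\ge1$, the largest number of generators needed for the cone of convex functions on at most $m$ points of $\mathbb R^d$ is $(m!)^{\lfloor(d-1)/2\rfloor/2+o(1)}$.*

## 6. Regular triangulations

Let $y_1,\dots,y_m$ affinely span $\mathbb R^d$. Put $n=d+1$, and let $D$ have rows $(1,y_j^\top)$. The regular triangulations of the points are the families $\mathcal B(b)$ of feasible bases of $Dx\le b$, for generic $b$ [4]. They need not use every point.

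Counting the cells of the arrangement of circuit hyperplanes bounds their number by $(m!)^{d+1+o(1)}$. For fixed $d\ge3$, Padrol, Philippe and Santos [9] constructed point sets with $(m!)^{\lfloor(d-1)/2\rfloor-o(1)}$ regular triangulations. Lemma 6 shows that their exponent is the right one.

**Theorem 11.** *For fixed $d\ge1$, a set of $m$ points spanning $\mathbb R^d$ has at most*
$$m^{\lfloor(d-1)/2\rfloor m}\,2^{O(m\log\log m)}$$
*regular triangulations.*

**Proof.** Fix the set of points used, at the cost of a factor $2^m$, and delete the other rows. Add box rows enclosing all vertices. We may choose $b$ so that no $n+1$ of the hyperplanes meet. The feasible region is then a simple polytope, and every original row is irredundant. It suffices to count the families $\mathcal B(b)$ for this enlarged system.

Take a frame $R$. For $j\in R$ put $\ell_j=b_j$. For $j\notin R$, some vertices of $P_R$ violate row $j$ and some satisfy it. Let $\ell_j$ be the largest value of $d_j$ on the latter.

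Every vertex $v$ of $P_R$ satisfies $d_jv\ge\ell_j$ for at most $(n+2)\kappa$ rows. Indeed, $P_R$ is simple, so $n$ such rows lie in $R$. Any other such row is violated at $v$, or at a neighbour of $v$ along an edge on which $d_j$ increases. Since $v$ has $n$ neighbours, there are at most $(n+1)\kappa$ of these rows.

For $\varepsilon\ge0$ let $\Omega_\varepsilon$ be the set of right-hand sides $c$ with $c_R=b_R$ and
$$c_j\ge\ell_j\quad(j\notin R),\qquad c_j-d_jx_B(c)\ge\varepsilon\quad(B\in\mathcal B(b),\ j\notin B). \tag{8}$$
It contains no line, and it contains $b$ for small $\varepsilon$.

If $\varepsilon>0$ and $c\in\Omega_\varepsilon$, then $\mathcal B(c)=\mathcal B(b)$. For the bases in $\mathcal B(b)$ give non-degenerate vertices of $\{Dx\le c\}$, each with all its $n$ neighbours among them, and the graph of a polytope is connected.

Choose vertices $c(\varepsilon)$ of $\Omega_\varepsilon$ along a sequence $\varepsilon\to0$. We may assume that they are all determined by equality in the same at most $m$ inequalities of (8). Then $c(\varepsilon)$ converges to some $c^*\in\Omega_0$. We assign a simplex of the triangulation of $P_R$ to each of these equations.

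To $c_j=\ell_j$ we assign a vertex $v$ with $d_jv=\ell_j$. To $c_j-d_jx_B(c)=\varepsilon$ we assign a simplex containing $x_B(c^*)$, which is a point of $P_R$. Each row $i\in B\cup\{j\}$ takes the value $c_i^*\ge\ell_i$ at this point, so $d_iv\ge\ell_i$ at some vertex $v$ of the simplex.

These simplices and the sets $V_j=\{v\in V:d_jv\ge\ell_j\}$ form a sketch of order $m$. Given the sketch, each equation involves at most $n+1$ rows from a known list of size $O(\log^2m)$. Hence there are $2^{O(m\log\log m)}$ possibilities for the equations.

Each vertex of $P_R$ is a known linear function of $b_R$. The equations therefore express $c(\varepsilon)$ as a known linear function of the $O(m/\log m)$ numbers $(b_R,\varepsilon)$. The $m^{O(1)}$ forms $c_j-d_jx_B(c)$, now taken over all bases, then have $2^{O(m)}$ sign patterns. Such a pattern determines $\mathcal B(c(\varepsilon))=\mathcal B(b)$. Since $h-1=\lfloor(d-1)/2\rfloor$, the theorem follows from Lemma 6. □

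## 7. Summary

For every real matrix $A$, the span of the smallest face of $C(A)$ containing $b$ is the intersection of the spaces $W(F_i)$. These can be read off from the feasible region, so extremality is a rank condition.

For fixed $n\ge2$ the largest number of generators needed is $(m!)^{(\lfloor n/2\rfloor-1)/2+o(1)}$. It is therefore superexponential from four variables on. For fixed $m\ge3$ it is $\Theta(n^{c(m)})$. The upper bounds hold for all real matrices, and positive matrices attain them.

Together with [9], Theorem 11 shows that the largest number of regular triangulations of $m$ points in fixed dimension $d$ is $(m!)^{\lfloor(d-1)/2\rfloor+o(1)}$.

We have not determined the second-order term in (1), which is the only term for $n\le3$. The range in which $m$ and $n$ grow together also remains open.
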